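\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}

\begin{document}

\title{A parameter-robust multilevel Braess--Sarazin method for the Stokes--Darcy Brinkman problems on arbitrary tensor-product grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the constant-coefficient Stokes--Darcy Brinkman equations on the unit cube in $d\ge2$ dimensions with no-slip walls, discretized by the marker and cell scheme on an arbitrary tensor-product grid. No bound on aspect ratios or on ratios of neighboring cells is assumed. We construct a multilevel basis in which the discrete divergence decouples exactly and the velocity block is diagonal up to constants that depend only on $d$. This gives an explicit symbol, which replaces the Fourier symbol of the uniform periodic case. From it we obtain a Braess--Sarazin iteration with exact Schur complement solves that converges at a rate independent of the grid and of the physical parameter. In exact arithmetic and after a setup phase, one step on $N$ cells of smallest width $h_{\min}$ costs $O(N\min\{\log N,\log\log(4/h_{\min})\})$ operations, and $O(N)$ on uniform and Shishkin grids. The symbol also determines the parameter-dependent inf-sup constant on every tensor-product grid, up to factors that depend only on $d$. Stability can fail, but only through abrupt coarsening close to a wall.
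\end{abstract}

\section{Introduction}

A fast solver for incompressible flow should converge at a rate that depends neither on the physical parameters nor on the mesh. A standard test of this requirement is the Stokes--Darcy Brinkman system
\begin{equation}\label{eq:model}
-\epsilon^2\Delta\bu+\bu+\nabla p=\boldsymbol f,\quad \nabla\cdot\bu=g\quad\text{in }\Omega,\qquad \bu=0\quad\text{on }\partial\Omega,
\end{equation}
with $\epsilon\in(0,1]$ and $\int_\Omega g=0$. It connects Stokes flow with Darcy flow, and it arises in every implicit time step for the unsteady Stokes equations. For small $\epsilon$ its solutions have boundary layers, so the grids on which one wants to solve it are strongly stretched toward the walls.

The parameter-robust solvers that we know of are analyzed on shape-regular meshes. They include the Cahouet--Chabard preconditioner \cite{CC,MW} and multigrid W-cycles with sufficiently many smoothing steps \cite{Ol,Ta}. For the marker and cell (MAC) scheme \cite{HW}, He \cite{He} combined Braess--Sarazin relaxation \cite{BS} with an additive Vanka approximation of the velocity block. Local Fourier analysis shows that its optimal smoothing factor is at most $7/25$ for all $\epsilon$ and all meshsizes. That analysis needs a uniform grid and ignores the walls. It also assumes an exact Schur complement solve, which is replaced by Jacobi sweeps in practice. The extension to non-uniform grids is left open in \cite{He}.

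There are two obstacles to such an extension. The first is that the no-slip condition destroys separability. Scalar separable equations can be treated by fast diagonalization \cite{LRT}, cyclic reduction \cite{Sw} or tensor-product multigrid \cite{BH}. In the MAC system, however, the pressure sees a Neumann Laplacian in each direction, the tangential velocity sees a Dirichlet Laplacian, and the two do not commute. On uniform or dyadic grids this difficulty has been overcome by fast biharmonic solvers \cite{Bj} and by divergence-free wavelets \cite{St}.

The second obstacle is the stability of the scheme itself. It is known on uniform grids \cite{SS} and on suitably regular non-uniform grids \cite{GHL,RL,SR}. For mixed finite elements, thin cells in a corner are known to degrade the inf-sup constant \cite{AC}; see also \cite{BW}. We are not aware of a characterization of the grids on which the MAC scheme is stable.

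We address both obstacles for $\Omega=(0,1)^d$, $d\ge2$, and every tensor-product grid with at least two cells in each direction. All constants in the following results depend only on $d$.
\begin{enumerate}
\item There is a basis in which the MAC system splits into explicit blocks of size at most $d+1$. The splitting is exact for the divergence and holds up to constants for the velocity block (Theorem \ref{thm:symbol}).
\item The associated Braess--Sarazin iteration converges at a rate independent of $\epsilon$ and of the grid, even where the inf-sup constant degenerates. In exact arithmetic and after setup, a step costs $O(N\min\{\log N,\log\log(4/h_{\min})\})$ operations, including the exact Schur complement solve (Theorem \ref{thm:conv}). Here $N$ is the number of cells and $h_{\min}$ is the smallest cell width. The cost is $O(N)$ on uniform and Shishkin grids (Proposition \ref{prop:linear}).
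\item The inf-sup constant is given, up to constants, by an explicit formula in $\epsilon$ and the grid coordinates (Theorem \ref{thm:infsup}).
\end{enumerate}
Our approximation of the velocity block is a multilevel operator. It replaces both the Vanka stencil and the coarse-grid correction of \cite{He}.

The main step is one-dimensional. On any grid we construct a basis with a fast transform that is stable, with absolute constants, in the discrete $L^2$, $H^1_0$ and $H^2_0$ norms at once. Several ingredients have precedents. Tensor products of two bases linked by differentiation go back to Lemari\'e-Rieusset \cite{LR}, and Stevenson \cite{St} treats no-slip walls in the continuous setting. Norm equivalences are commonly derived from Jackson and Bernstein inequalities \cite{DK}. Applying an inverse operator to a coarse space is the idea behind \cite{MP,Ow}, and its link with Cholesky factorization in a multilevel ordering appears in \cite{SSO}. What is new is the absence of any assumption on the grid. This requires special wall modes that carry two different frequencies.

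Section \ref{sec:disc} describes the discretization and the relaxation. Section \ref{sec:symbol} constructs the basis and proves the main results. Section \ref{sec:examples} applies them to particular grids, and Section \ref{sec:con} concludes.

\section{Discretization and relaxation}\label{sec:disc}

Consider first one direction, with nodes $0=x_0<x_1<\dots<x_n=1$ and $n\ge2$. Put $h_i=x_i-x_{i-1}$ for $1\le i\le n$, $h_0=h_{n+1}=0$, and $\bar h_i=(h_i+h_{i+1})/2$ for $0\le i\le n$. Let $U$ be the space of nodal functions that vanish at $0$ and $1$, and let $W$ be the space of cell functions. Their inner products are given by
\[
\|\psi\|^2=\sum_{i=1}^{n-1}\bar h_i\,\psi(x_i)^2,\qquad \|w\|^2=\sum_{i=1}^n h_i\,w(i)^2 .
\]
Define $\delta:U\to W$ and the self-adjoint operator $D$ on $W$ by
\begin{equation}\label{eq:D}
(\delta\psi)(i)=\frac{\psi(x_i)-\psi(x_{i-1})}{h_i},\qquad
(Dw,w)=\sum_{i=0}^{n}\frac{(w(i+1)-w(i))^2}{\bar h_i},
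\end{equation}
where $w(0)=w(n+1)=0$. We associate the $i$th term of the last sum with the node $x_i$. The terms $i=0$ and $i=n$ impose the no-slip condition.

In $d$ dimensions, direction $k$ has its own grid with $n_k$ cells and its own $U_k,W_k,\delta_k,D_k$, and $N=n_1\cdots n_d$. The pressure lies in $W_1\otimes\dots\otimes W_d$. The velocity component $u_k$ lies in the same product with $W_k$ replaced by $U_k$. The MAC scheme for \eqref{eq:model} is
\begin{equation}\label{eq:system}
\cK\bx=\begin{pmatrix}\cA&\cB^*\\ \cB&0\end{pmatrix}\begin{pmatrix}\bu\\ p\end{pmatrix}
=\begin{pmatrix}\boldsymbol f_h\\ -g_h\end{pmatrix}=\boldsymbol b,
\end{equation}
where $g_h$ has mean zero, adjoints refer to the inner products above, and
\begin{equation}\label{eq:AB}
(\cA\bu,\bu)=\sum_{k=1}^d\Big(\|u_k\|^2+\epsilon^2\|\delta_ku_k\|^2+\epsilon^2\sum_{l\ne k}(D_lu_k,u_k)\Big),\qquad
\cB\bu=-\sum_{k=1}^d\delta_ku_k .
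\end{equation}
On a uniform grid these are the usual stencils, with reflected ghost values at the walls. The kernel of $\cB^*$ consists of the constants, and pressures are determined up to a constant.

Given a self-adjoint positive definite approximation $\cC$ of $\cA$ and a parameter $\omega>0$, the Braess--Sarazin iteration \cite{BS} is
\begin{equation}\label{eq:BSR}
\bx^{m+1}=\bx^m+\cM^{-1}(\boldsymbol b-\cK\bx^m),\qquad
\cM=\begin{pmatrix}\omega^{-1}\cC&\cB^*\\ \cB&0\end{pmatrix}.
\end{equation}
Each step requires a solve with $\cB\cC^{-1}\cB^*$. We will choose $\cC$ so that it is spectrally equivalent to $\cA$ and this solve is a diagonal scaling.

Let $\cS=\cB\cA^{-1}\cB^*$ and $\|\bu\|_{\cA}^2=(\cA\bu,\bu)$. We use two norms on pressures modulo constants:
\[
\|p\|_{\cS}=(\cS p,p)^{1/2}=\max_{\bu\neq0}\frac{(\cB\bu,p)}{\|\bu\|_{\cA}},\qquad
\|p\|_\epsilon^2=\min_q\big(\epsilon^{-2}\|p-q\|^2+\|\cB^*q\|^2\big).
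\]
The second is the discrete form of the norm of $\epsilon^{-1}L^2+H^1$, in which \eqref{eq:model} is well posed uniformly in $\epsilon$ \cite{MW}. The inf-sup constant of the scheme is
\[
\beta(\epsilon)=\min_{p\ \text{nonconstant}}\|p\|_{\cS}/\|p\|_\epsilon .
\]

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending at most on $d$, and $X\simeq Y$ if also $Y\lesssim X$. For self-adjoint operators this refers to their quadratic forms. Operations are counted in exact real arithmetic, with square roots and $\lfloor\log_2(\cdot)\rfloor$ at unit cost.

\section{Symbol analysis}\label{sec:symbol}

Sections \ref{sec:freq}--\ref{sec:fast} concern a single one-dimensional grid, and all constants in them are absolute.

\subsection{The frequencies of a grid}\label{sec:freq}

\begin{definition}\label{def:jump}
An interior node $x_i$ is a \emph{left jump node} if $x_{i+1}>4x_i$. In that case we put $a=x_i$ and $b=x_{i+1}$. It is a \emph{right jump node} if $1-x_{i-1}>4(1-x_i)$, and then $a=1-x_i$ and $b=1-x_{i-1}$. The jump nodes and the endpoints $0,1$ are called \emph{fixed}. All other nodes are \emph{free}.
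\end{definition}

Left jump nodes lie in $(0,1/4)$ and right jump nodes in $(3/4,1)$. We now delete the free nodes in stages. For a free node $x$ of the current grid, let $t(x)$ be the product of its distances to its two current neighbors. Let $h_{\min}$ be the smallest cell width and $J=\lceil\log_2(1/h_{\min})\rceil$.

\begin{definition}\label{def:level}
For $j=J,J-1,\dots,1$, \emph{stage $j$} consists of two rounds. Call a free node \emph{small} if $t(x)<4^{1-j}$. In the first round, delete the first, third, fifth, \dots\ node of each maximal run of consecutive small nodes. In the second round, delete the nodes that are still small. The nodes deleted in stage $j$ have \emph{level} $j$. We write $X_j$ for the set of free nodes present before stage $j$, and $X_0$ for those left at the end.
\end{definition}

Let $U^\circ\subset U$ consist of the functions that vanish at all fixed nodes. Let $Y_j\subset U^\circ$ consist of those that are piecewise linear with breakpoints only at fixed nodes and at nodes of $X_j$. These spaces are nested, and $Y_J=U^\circ$.

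\begin{proposition}\label{prop:JB}
The set $X_0$ is empty, and for $0\le j\le J$,
\begin{align}
\|\delta y\|^2&\le 12\cdot4^j\|y\|^2 &&(y\in Y_j),\label{eq:bern}\\
\operatorname{dist}(\psi,Y_j)^2&\le 8\cdot4^{-j}\|\delta\psi\|^2 &&(\psi\in U^\circ).\label{eq:jack}
\end{align}
\end{proposition}

\begin{proof}
We claim that $t\ge4^{-j}$ on $X_j$, and that no round deletes two adjacent nodes. The bound holds for $j=J$. Assume it for $j$, and note that deletions never decrease $t$ at a remaining node. If both neighbors $x',x''$ of $x$ are deleted in the first round, then the arithmetic-geometric mean inequality shows that the new value of $t(x)$ is at least $4\sqrt{t(x')t(x'')}\ge4^{1-j}$. So only the last node of a run can remain small. Two such nodes are separated by a node that is fixed or not small. After their deletion $t\ge4^{1-j}$ at all free nodes, which proves the claim. Since $t\le1/4$ always, $X_0$ is empty.

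Let $y\in Y_j$, and let $h',h''$ be the distances from $x\in X_j$ to its neighbors before stage $j$. Then
\[
\|\delta y\|^2\le2\sum_{x\in X_j}\frac{h'+h''}{t(x)}y(x)^2\le2\cdot4^j\sum_{x\in X_j}(h'+h'')y(x)^2\le12\cdot4^j\int_0^1y^2 .
\]
The trapezoidal sum $\|y\|^2$ is at least $\int y^2$, because $y^2$ is convex on each cell. This gives \eqref{eq:bern}.

Let $e$ be the difference of the piecewise linear interpolants of $\psi$ before and after one round of stage $i$. It is a combination of hat functions $\theta$ with non-overlapping supports. Each has $\|\theta\|^2\le\int\theta=(h'+h'')/2$ and $\|\delta\theta\|^2=(h'+h'')/(h'h'')$, where $h'h''<4^{1-i}$. Moreover, $\delta e$ is an orthogonal projection of $\delta\psi$. Hence $\|e\|^2\le2\cdot4^{-i}\|\delta\psi\|^2$. Summing $\|e\|$ over both rounds of all stages $i>j$ gives \eqref{eq:jack}.
\end{proof}

\begin{definition}\label{def:freq}
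The \emph{frequencies} of the index $\alpha\in\{0,1,\dots,n-1\}$ are
\[
(\nu_\alpha,\kappa_\alpha)=
\begin{cases}
(0,\,1)&\text{if }\alpha=0,\\
(4^j,\,4^j)&\text{if $x_\alpha$ is a free node of level $j$},\\
\big((ab)^{-1},\,a^{-2}\big)&\text{if $x_\alpha$ is a jump node}.
\end{cases}
\]
\end{definition}

Always $\nu_\alpha\le\kappa_\alpha$. These numbers will stand in for the eigenvalues of the Neumann Laplacian $\delta\delta^*$ and the Dirichlet Laplacian $D$, respectively.

\subsection{A stable basis in one dimension}

We need to diagonalize, up to constants, the three forms
\[
E_0(\psi)=\|\psi\|^2,\qquad E_1(\psi)=\|\delta\psi\|^2,\qquad E_2(\psi)=(D\delta\psi,\delta\psi)\qquad(\psi\in U).
\]
The following inequality will be used on the whole grid and on subgrids. Suppose that a grid on $(0,R)$ has $r$ cells and that $f\in H^1(0,R)$ has cell averages $f_1,\dots,f_r$. Put $f_0=f(0)$ and $f_{r+1}=f(R)$. Then, with the widths $\bar h_i$ of that grid,
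\begin{equation}\label{eq:avg}
\sum_{i=0}^r\frac{(f_{i+1}-f_i)^2}{\bar h_i}\le\int_0^R|f'|^2 .
\end{equation}
Indeed, $f_{i+1}-f_i=\int\theta_if'$, where the nodal hat functions satisfy $\int\theta_i=\bar h_i$ and $\sum_i\theta_i=1$. So \eqref{eq:avg} follows from the Cauchy--Schwarz inequality.

We first split off the jump nodes. For a left jump node $x_\alpha=a$, let $\phi_\alpha\in U$ equal $(2x/a-1)_+^2$ at the nodes $x\le a$ and zero at all other nodes. Use the mirror image for a right jump node. Then $\phi_\alpha(x_\alpha)=1$, and $\phi_\alpha$ vanishes at all other fixed nodes. So each $\psi\in U$ has a unique decomposition
\[
\psi=\psi^\circ+\sum_{x_\alpha\ \text{jump}}\psi(x_\alpha)\phi_\alpha,\qquad\psi^\circ\in U^\circ .
\]

\begin{proposition}\label{prop:split}
For a jump node $x_\alpha$ put $e_{0,\alpha}=b$, $e_{1,\alpha}=a^{-1}$ and $e_{2,\alpha}=a^{-3}$. Then
\[
E_r(\psi)\simeq E_r(\psi^\circ)+\sum_{x_\alpha\ \mathrm{jump}}e_{r,\alpha}\psi(x_\alpha)^2,\qquad r=0,1,2 .
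\]
\end{proposition}

\begin{proof}
By the triangle inequality it suffices to prove
\begin{equation}\label{eq:two}
E_r\Big(\sum c_\alpha\phi_\alpha\Big)\lesssim\sum e_{r,\alpha}c_\alpha^2,\qquad
\sum e_{r,\alpha}\psi(x_\alpha)^2\lesssim E_r(\psi).
\end{equation}

Consider a left jump node. Clearly $E_0(\phi_\alpha)\le b$. We have $|\delta\phi_\alpha|\le4/a$ on $(0,a)$ and $|\delta\phi_\alpha|=1/(b-a)$ on $(a,b)$, so $E_1(\phi_\alpha)\lesssim a^{-1}$. Apply \eqref{eq:avg} on $(0,a)$ to the derivative of $(2x/a-1)_+^2$. It shows that the nodes $x<a$ contribute at most $32a^{-3}$ to $E_2(\phi_\alpha)$. At the nodes $a$ and $b$ we have $\bar h_i\ge(b-a)/2\ge a$, so they contribute $O(a^{-3})$. Thus $E_r(\phi_\alpha)\lesssim e_{r,\alpha}$. Each $\phi_\alpha$ is supported between the two fixed nodes next to $x_\alpha$. Hence each term of $E_r$ involves at most three of these functions, and the first estimate in \eqref{eq:two} follows.

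For $r=0$ the second estimate holds because $\bar h_\alpha\ge3b/8$. For $r=1,2$, let $a_1<a_2<\cdots$ be the left jump nodes, so that $a_{k+1}>4a_k$, and let $a_0=0$. Let $P_l^2$ be the part of $E_1(\psi)$ that comes from the cells in $(a_{l-1},a_l)$. Let $Q_l^2$ be the part of $E_2(\psi)$ that comes from the nodes in $[a_{l-1},a_l)$. Summing differences from the wall gives
\[
|\psi(a_k)|\le\sum_{l\le k}a_l^{1/2}P_l,\qquad
\frac{|\psi(a_k)|}{a_k}\le\max_{(0,a_k)}|\delta\psi|\le\sum_{l\le k}a_l^{1/2}Q_l .
\]
Therefore $a_k^{-1/2}|\psi(a_k)|\le\sum_{l\le k}2^{l-k}P_l$ and $a_k^{-3/2}|\psi(a_k)|\le\sum_{l\le k}2^{l-k}Q_l$. Young's convolution inequality gives the second estimate in \eqref{eq:two}. Right jump nodes are symmetric.
\end{proof}

The function $\phi_\alpha$ has $E_1/E_0\simeq\nu_\alpha$ but $E_2/E_1\simeq\kappa_\alpha$, which explains the two frequencies. We show next that one frequency suffices on $U^\circ$. Define positive definite self-adjoint operators $L$ and $H$ on $U^\circ$ by
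\[
(L\psi,\psi)=E_1(\psi),\qquad(H\psi,\psi)=E_2(\psi).
\]
The following is a discrete, grid-independent version of the interpolation identity $[L^2,H^2_0]_{1/2}=H^1_0$.

\begin{proposition}\label{prop:sqrt}
We have $L\le H^{1/2}\lesssim L$.
\end{proposition}

\begin{proof}
The free nodes contribute exactly $\|L\psi\|^2$ to $E_2(\psi)$. So $L^2\le H$, and $L\le H^{1/2}$ because the square root is operator monotone. We prove the other bound in three steps.

\emph{Step 1: reduction to one block.}
A \emph{block} is an interval between consecutive fixed nodes. Call its left end \emph{clamped} if it is $0$ or a left jump node. Call its right end clamped if it is $1$ or a right jump node. Define
\[
(\widehat H\psi,\psi)=\|L\psi\|^2+\sum_{\text{clamped ends}}\frac{(\delta\psi)(c)^2}{h_c},
\]
where $c$ is the cell of the block at that end. Both $L$ and $\widehat H$ act on each block separately.

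Let $x_i=a$ be a left jump node. On the block $I$ that ends at $a$, the function $\delta\psi$ has mean zero. So $|(\delta\psi)(i)|$ is at most the total variation of $\delta\psi$ in $I$, which is at most $a^{1/2}\|L\psi\|_I$. Since $\bar h_i\ge h_{i+1}/2>3a/2$, this node contributes at most
$4(\delta\psi)(i+1)^2/h_{i+1}+\frac43\|L\psi\|_I^2$
to $E_2(\psi)$. Right jump nodes are symmetric, and no block occurs twice as $I$. Hence $H\le4\widehat H$. It suffices to show $\widehat H^{1/2}\lesssim L$ on each block with at least two cells.

Suppose that a block has a clamped left end $z$. Each of its interior nodes $x_i$ is free and exceeds $4z$, so $x_{i+1}-z\le4x_i\le6(x_i-z)$. Translate the block to $(0,R)$ and number its cells $1,\dots,r$. By taking the first node that is at least $\ell$, we obtain:
\begin{equation}\label{eq:node}
\text{if }h_1<\ell\le R,\text{ then the closed block has a node }y\in[\ell,6\ell].
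\end{equation}

\emph{Step 2: a trace bound and a corrector.}
On the block, $L\ge R^{-2}$. Put $\ell_i=2^{-i}R$ and write $v=\sum_{i\ge0}v_i$, where $v_i$ lies in the spectral subspace of $L$ for $[\ell_i^{-2},4\ell_i^{-2})$. With $s_i=\|\delta v_i\|$ we have
\[
\sum_is_i^2=(Lv,v),\qquad\|v_i\|\le\ell_is_i,\qquad\|Lv_i\|\le2s_i/\ell_i .
\]
At a clamped left end we claim that
\begin{equation}\label{eq:trace}
|(\delta v_i)(1)|\le6\,\ell_i^{-1/2}s_i .
\end{equation}
This is clear if $h_1\ge\ell_i$. Otherwise take $y$ from \eqref{eq:node} and compare $(\delta v_i)(1)$ with the mean of $\delta v_i$ on $(0,y)$. This gives the bound $y^{-1/2}s_i+y^{1/2}\|Lv_i\|$, and \eqref{eq:trace} follows.

Next, for $0<\ell\le R$ there is a nodal function $\chi$ on the block, zero at both ends, with
\begin{equation}\label{eq:corr}
\|\chi\|^2\lesssim\ell^3,\qquad
\|L\chi\|^2+\frac{(1-(\delta\chi)(1))^2}{h_1}+\frac{(\delta\chi)(r)^2}{h_r}\lesssim\frac1\ell .
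\end{equation}
If $h_1\ge\ell$, take $\chi=0$. Otherwise take $y$ from \eqref{eq:node} and let $\chi$ interpolate $f(x)=x(1-x/y)_+^2$. Then $|\chi|\le y$ and $\chi$ vanishes from the node $y$ on, so $\|\chi\|^2\le y^3$. The second bound is \eqref{eq:avg} applied to $f'$, since $f'(0)=1$, $f'(R)=0$ and $\int|f''|^2=4/y$. At a clamped right end the mirrored statements hold, with a corrector $\chi'$.

\emph{Step 3: interpolation.}
By the spectral theorem,
\[
(\widehat H^{1/2}v,v)=\frac2\pi\int_0^\infty K(\mu)\,d\mu,\qquad
K(\mu)=\min_z\big(\|v-z\|^2+\mu^{-2}(\widehat Hz,z)\big).
\]
The function $K$ is nonincreasing and at most $\|v\|^2$. Hence
\begin{equation}\label{eq:K}
(\widehat H^{1/2}v,v)\lesssim R^{-2}\|v\|^2+\sum_{j\ge0}\ell_j^{-2}K(\ell_j^{-2}).
\end{equation}
Fix $j$ and let $\sigma,\sigma'$ be the values of $\delta\sum_{i\le j}v_i$ in the first and last cells. Choose
\[
z=\sum_{i\le j}v_i-\sigma\chi-\sigma'\chi',
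\]
with correctors at scale $\ell_j$. Here and below, a term is omitted if its end is not clamped. By \eqref{eq:corr},
\[
\ell_j^{-2}K(\ell_j^{-2})\lesssim\sum_{i>j}4^{j-i}s_i^2+\sum_{i\le j}4^{i-j}s_i^2+\ell_j(\sigma^2+\sigma'^2).
\]
By \eqref{eq:trace}, the last term is $\lesssim\big(\sum_{i\le j}2^{(i-j)/2}s_i\big)^2$. Young's inequality now bounds the right side of \eqref{eq:K} by a multiple of $\sum_is_i^2=(Lv,v)$.
\end{proof}

The spaces $Y_j$ are too rough for the form $E_2$, so we smooth them. Put
\[
V_j=H^{-1}Y_j,\qquad Z_j=V_j\cap V_{j-1}^\perp .
\]
Then $U^\circ$ is the orthogonal sum of $Z_1,\dots,Z_J$, and $\dim Z_j$ is the number of nodes of level $j$. Let $\{\zeta_\alpha\}$ be an orthonormal basis of $Z_j$ indexed by those nodes. A particular choice is made in Section \ref{sec:fast}. For $1\le\alpha\le n-1$ define
\begin{equation}\label{eq:basis}
\psi_\alpha=\begin{cases}2^{-j}\zeta_\alpha&\text{if $x_\alpha$ has level $j$},\\ a^{1/2}\phi_\alpha&\text{if $x_\alpha$ is a jump node},\end{cases}
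\qquad w_\alpha=\delta\psi_\alpha .
\end{equation}
Finally, let $w_0\in W$ consist of the cell averages of $6x(1-x)$. It has mean one, while the other $w_\alpha$ have mean zero.

\begin{theorem}\label{thm:basis}
On every grid, $\{\psi_\alpha\}_{\alpha\ge1}$ is a basis of $U$ and $\{w_\alpha\}_{\alpha\ge0}$ is a basis of $W$. For $\psi=\sum_{\alpha\ge1}c_\alpha\psi_\alpha$ and $w=\sum_{\alpha\ge0}c_\alpha w_\alpha$,
\begin{equation}\label{eq:riesz}
\|\psi\|^2\simeq\sum_{\alpha\ge1}\frac{c_\alpha^2}{\nu_\alpha},\qquad
\|w\|^2\simeq\sum_{\alpha\ge0}c_\alpha^2,\qquad
(Dw,w)\simeq\sum_{\alpha\ge0}\kappa_\alpha c_\alpha^2,
\end{equation}
with absolute constants.
\end{theorem}

\begin{proof}
Let $\Lambda=H^{1/2}$ and $0\ne z\in Z_j$. By the Cauchy--Schwarz inequality, the quotients
\[
q_r=(\Lambda^{r+1}z,z)/(\Lambda^rz,z),\qquad r\in\mathbb Z,
\]
are nondecreasing in $r$. The number $q_4$ is the Rayleigh quotient of $\Lambda$ at $Hz\in Y_j$. So $q_4\lesssim4^j$, by Proposition \ref{prop:sqrt} and \eqref{eq:bern}. The number $q_{-4}$ is the Rayleigh quotient at $H^{-1}z$, which is orthogonal to $Y_{j-1}$. So $q_{-4}\gtrsim4^j$, by \eqref{eq:jack} and $L\le\Lambda$. It follows that
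\[
(\Lambda^rz,z)\simeq4^{jr}\|z\|^2\qquad(z\in Z_j,\ r=-4,\dots,4).
\]
For $r=\pm1,\pm2$ and $z_i\in Z_i$, $z_j\in Z_j$ with $i\le j$, this gives
\[
|(\Lambda^rz_i,z_j)|\le(\Lambda^{r+1}z_i,z_i)^{1/2}(\Lambda^{r-1}z_j,z_j)^{1/2}
\lesssim2^{i-j}\,\big(2^{ir}\|z_i\|\big)\big(2^{jr}\|z_j\|\big).
\]
Let $\Xi$ be the operator that equals $4^jI$ on $Z_j$. Summing over $i$ and $j$ yields $\Lambda^r\lesssim\Xi^r$ for these four values of $r$. Inverting the inequalities with $r<0$, we obtain
\[
L\simeq\Lambda\simeq\Xi,\qquad H\simeq\Xi^2 .
\]
Together with Proposition \ref{prop:split} and the scaling in \eqref{eq:basis}, this proves \eqref{eq:riesz} when $c_0=0$.

The map $\delta$ is a bijection from $U$ onto the cell functions of mean zero. So every $w\in W$ is uniquely $c_0w_0+\delta\psi$, with $c_0=(w,1)$. Summing differences from the wall gives $c_0^2\le\|w\|^2\le(Dw,w)$. Also $\|w_0\|^2\le(Dw_0,w_0)\le12$ by \eqref{eq:avg}. The triangle inequality now gives $\|w\|^2\simeq c_0^2+E_1(\psi)$ and $(Dw,w)\simeq c_0^2+E_2(\psi)$, which completes the proof.
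\end{proof}

\subsection{A fast transform}\label{sec:fast}

Let $m$ be the number of free nodes and $m_j$ the number of nodes of level $j$. Define
\begin{equation}\label{eq:eta}
\eta=\frac1n\sum_{j:\,m_j>0}m_j\log_2\frac m{m_j}\ \le\ \log_2\min\{n,J\}.
\end{equation}
The inequality holds because the entropy of a distribution on $s$ points is at most $\log_2s$.

We use standard facts on structured matrices. A symmetric $s\times s$ matrix $G$ is in \emph{quasiseparable form of order $r$} if it is given by its diagonal, by vectors $p_i,q_i\in\mathbb R^r$ and by $r\times r$ matrices $T_i$ such that
\[
G_{ik}=p_i^TT_{i-1}\cdots T_{k+1}q_k\qquad(i>k).
\]
A matrix of half-bandwidth $r$ has such a form. For fixed $r$, a form of the same order for any principal submatrix is obtained in $O(s)$ operations, by multiplying the $T_i$ across the omitted indices. If $G$ is positive definite, each of the following also takes $O(s)$ operations \cite{EG,EGH}: multiplying $G$ by a vector, computing a form of order $r$ for $G^{-1}$, and solving with the Cholesky factor of $G$ or with its transpose.

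\begin{theorem}\label{thm:fast}
The $\zeta_\alpha$ can be chosen so that, after a setup of $O(n\log n)$ operations, the maps $c\mapsto\sum c_\alpha\psi_\alpha$ and $c\mapsto\sum c_\alpha w_\alpha$, their inverses, and the transposes of these four maps can each be applied in $O((1+\eta)n)$ operations.
\end{theorem}

\begin{proof}
In each stage, every small node is deleted or is adjacent to a deleted node. So a heap keyed on $t$ finds all levels in $O(n\log n)$ operations.

Let $\mathbf 1_x\in U^\circ$ be the indicator of the free node $x$, and put $f_x=HL\mathbf 1_x$. A function $y$ lies in $Y_j$ exactly when $Ly$ vanishes at all nodes of level greater than $j$. Hence
\[
V_j^\perp=H(Y_j^\perp)=\operatorname{span}\{f_x:\ x\text{ has level}>j\}.
\]
List the free nodes by decreasing level, and from left to right within a level. Apply the Gram--Schmidt process to the $f_x$ in this order. The vectors obtained for level $j$ form an orthonormal basis of $V_{j-1}^\perp\cap V_j=Z_j$, and we take them as the $\zeta_\alpha$. They are the columns of $FR^{-1}$, where $F$ has columns $f_x$ and $G=R^TR$ is the Cholesky factorization of the Gram matrix of the $f_x$ in list order.

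In the left-to-right order, $L$ is tridiagonal and $H$ is pentadiagonal. So $F$ is banded and $G$ has half-bandwidth at most $6$ in that order. It remains to apply $R^{-1}$. Split the list into its first and second halves, labeled $1$ and $2$. Then $y=R^{-1}c$ is given by
\begin{equation}\label{eq:rec}
y_2=R_2^{-1}c_2,\qquad y_1=R_1^{-1}c_1-G_{11}^{-1}G_{12}y_2 .
\end{equation}
Here $R_1$ is the Cholesky factor of $G_{11}$, and $R_2$ is that of the Schur complement $((G^{-1})_{22})^{-1}$. Both matrices arise from $G$ by inversion and by taking principal submatrices. So both have quasiseparable forms of order $6$ in the left-to-right order of their own nodes. Computing these forms and applying $G_{11}^{-1}G_{12}$ take time linear in the length of the list.

We apply \eqref{eq:rec} recursively and stop when a list lies within one level. There the two orders agree, and the solve takes linear time. Consider the $i$th node of level $j$, and put $i'=\min\{i,m_j+1-i\}$. A list that contains it is split only if its length exceeds $i'$. Lists at depth $s$ have length at most $\lceil m/2^s\rceil$, so the node lies in at most $2+\log_2(m/i')$ lists. The sum of these bounds over level $j$ is $m_j\log_2(m/m_j)+O(m_j)$. The total cost, and the cost of preparing the forms, is therefore $O((1+\eta)n)$. The transposed recursion applies $R^{-T}$ at the same cost.

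The $\phi_\alpha$ are nonzero on disjoint sets of nodes, so they add only $O(n)$ operations. To invert the maps, read $c_0=(w,1)$ and recover $\psi$ from $\delta\psi=w-c_0w_0$ by summation. The coefficients of the jump nodes are $a^{-1/2}\psi(x_\alpha)$. The others are $2^j(\psi^\circ,\zeta_\alpha)$ and require one application of $R^{-T}$. The transposes are obtained by transposing each of these steps.
\end{proof}

\subsection{The symbol and its consequences}

We return to $d$ dimensions. Let $\ba=(\alpha_1,\dots,\alpha_d)$ with $0\le\alpha_k<n_k$. Write $\nu_k=\nu_k(\ba)$ and $\kappa_k=\kappa_k(\ba)$ for the frequencies of $\alpha_k$ on the $k$th grid, and put $|\nu|=\nu_1+\dots+\nu_d$. Let
\[
w_\ba=w_{\alpha_1}\otimes\dots\otimes w_{\alpha_d}.
\]
For $\alpha_k\ge1$, let $\psi_{k,\ba}$ be the same product with $w_{\alpha_k}$ replaced by $\psi_{\alpha_k}$. We describe velocities by their coefficients and pressures by their moments:
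\[
u_k=\sum_{\ba:\,\alpha_k\ge1}\hat u_{k,\ba}\,\psi_{k,\ba},\qquad\hat p_\ba=(p,w_\ba).
\]
Sums involving $\hat u_{k,\ba}$ always run over $\alpha_k\ge1$. A pressure is constant exactly when $\hat p_\ba=0$ for all $\ba\ne0$.

\begin{definition}\label{def:symbol}
The \emph{symbols} of the velocity block (for $\alpha_k\ge1$) and of the Schur complement are
\[
\widetilde A_k(\ba)=\frac{1+\epsilon^2\big(\nu_k+\sum_{l\ne k}\kappa_l\big)}{\nu_k},\qquad
\widetilde S(\ba)=\sum_{k=1}^d\frac{\nu_k}{1+\epsilon^2\big(\nu_k+\sum_{l\ne k}\kappa_l\big)} .
\]
The operator $\cC$ is defined by $(\cC\bu,\bu)=\sum_{k,\ba}\widetilde A_k(\ba)\,\hat u_{k,\ba}^2$.
\end{definition}

\begin{theorem}\label{thm:symbol}
There are constants $0<c_1<c_2$, depending only on $d$, such that on every tensor-product grid and for every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:symbol}
c_1\cC\le\cA\le c_2\cC,\qquad\cB\bu=-\sum_\ba\Big(\sum_k\hat u_{k,\ba}\Big)w_\ba .
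\end{equation}
\end{theorem}

\begin{proof}
The identity follows from $\delta_k\psi_{k,\ba}=w_\ba$. Each term of $(\cA\bu,\bu)$ in \eqref{eq:AB} is a tensor product of one-dimensional forms covered by \eqref{eq:riesz}. Inequalities between positive semidefinite forms are preserved by tensor products. Hence, for $l\ne k$,
\begin{equation}\label{eq:terms}
\|u_k\|^2\simeq\sum_\ba\frac{\hat u_{k,\ba}^2}{\nu_k},\qquad
\|\delta_ku_k\|^2\simeq\sum_\ba\hat u_{k,\ba}^2,\qquad
(D_lu_k,u_k)\simeq\sum_\ba\frac{\kappa_l}{\nu_k}\hat u_{k,\ba}^2 .
\end{equation}
Adding these with the weights in \eqref{eq:AB} proves the theorem.
\end{proof}

With this $\cC$, a step of \eqref{eq:BSR} is explicit. Let $r_1,\dots,r_d$ be the momentum residuals and $r_p$ the continuity residual. Compute $\hat r_{k,\ba}=(r_k,\psi_{k,\ba})$ and the expansion $r_p=\sum\hat r_\ba w_\ba$. The coefficient $\hat r_0$ vanishes because $r_p$ has mean zero. By \eqref{eq:symbol}, the correction $(\boldsymbol v,q)$ is given for $\ba\ne0$ by
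\begin{equation}\label{eq:step}
\hat q_\ba=-\frac1{\widetilde S(\ba)}\Big(\frac{\hat r_\ba}{\omega}+\sum_{k:\,\alpha_k\ge1}\frac{\hat r_{k,\ba}}{\widetilde A_k(\ba)}\Big),\qquad
\hat v_{k,\ba}=\omega\,\frac{\hat r_{k,\ba}+\hat q_\ba}{\widetilde A_k(\ba)} .
\end{equation}
We fix the free constant by $\hat q_0=0$. We can now state the convergence result.

\begin{theorem}\label{thm:conv}
Let $\cC$ be as in Definition \ref{def:symbol}, with the bases of Theorem \ref{thm:fast}. Put
\[
\omega=\frac2{c_1+c_2},\qquad\rho=\frac{c_2-c_1}{c_2+c_1}<1,
\]
which depend only on $d$. On every tensor-product grid, for every $\epsilon\in(0,1]$ and every initial guess, the iterates of \eqref{eq:BSR} and the solution of \eqref{eq:system} satisfy
\[
\|\bu-\bu^m\|_{\cA}+\|p-p^m\|_{\cS}\lesssim\rho^m\|\bu-\bu^0\|_{\cA},\qquad m\ge1 .
\]
After a setup of $O(N+\sum_kn_k\log n_k)$ operations, one step costs $O((1+\max_k\eta_k)N)$ operations in exact arithmetic, where $\eta_k$ is \eqref{eq:eta} for the $k$th grid. This is at most
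\[
O\big(N\min\{\log N,\ \log\log(4/h_{\min})\}\big).
\]
\end{theorem}

\begin{proof}
Let $(\boldsymbol e,\pi)$ and $(\boldsymbol e',\pi')$ be two successive errors. From \eqref{eq:BSR},
\[
\boldsymbol e'+\omega\,\cC^{-1}\cB^*\pi'=(I-\omega\,\cC^{-1}\cA)\boldsymbol e,\qquad\cB\boldsymbol e'=0 .
\]
The two terms on the left of the first equation are $\cC$-orthogonal, because of the second equation. The operator $\cC^{-1}\cA$ is $\cC$-self-adjoint with spectrum in $[c_1,c_2]$. Therefore
\[
\|\boldsymbol e'\|_{\cC}^2+\omega^2(\cB\cC^{-1}\cB^*\pi',\pi')\le\rho^2\|\boldsymbol e\|_{\cC}^2 .
\]
Iterating and using $\cC\simeq\cA$ gives the error bound.

A step consists of a residual evaluation, the formulas \eqref{eq:step}, and $2(d+1)$ tensor-product transforms. Each transform applies a map from Theorem \ref{thm:fast} along at most $N/n_k$ grid lines in direction $k$, for $k=1,\dots,d$. The cost bounds follow from that theorem and \eqref{eq:eta}.
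\end{proof}

\begin{remark}
The constants $c_1,c_2$ need not be known. One step with any $\omega$ enforces the constraint. After that, $\cM$ can be used as a constraint preconditioner \cite{KGW} for conjugate gradients on $\ker\cB$, with condition number at most $c_2/c_1$.
\end{remark}

The same symbol determines the stability of the scheme.

\begin{theorem}\label{thm:infsup}
On every tensor-product grid and for every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:beta}
\beta(\epsilon)^2\simeq\min_{\ba\ne0}\ \sum_{k=1}^d\frac{\nu_k}{|\nu|}\cdot\frac{1+\epsilon^2|\nu|}{1+\epsilon^2\big(\nu_k+\sum_{l\ne k}\kappa_l\big)},
\end{equation}
with constants that depend only on $d$.
\end{theorem}

\begin{proof}
By \eqref{eq:symbol}, $(\cB\bu,p)=-\sum_{k,\ba}\hat u_{k,\ba}\hat p_\ba$. Maximize over $\bu$, first against $\|\bu\|_{\cA}\simeq\|\bu\|_{\cC}$ and then against $\|\bu\|$, using \eqref{eq:terms}. This gives
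\[
\|p\|_{\cS}^2\simeq\sum_\ba\widetilde S(\ba)\,\hat p_\ba^2,\qquad\|\cB^*p\|^2\simeq\sum_\ba|\nu|\,\hat p_\ba^2 .
\]
The second equivalence in \eqref{eq:riesz} gives $\|p\|^2\simeq\sum_\ba\hat p_\ba^2$, by tensor products and duality. So, up to constants, the minimization that defines $\|p\|_\epsilon$ decouples:
\[
\|p\|_\epsilon^2\simeq\sum_\ba\min_{s\in\mathbb R}\big(\epsilon^{-2}(\hat p_\ba-s)^2+|\nu|s^2\big)=\sum_\ba\frac{|\nu|}{1+\epsilon^2|\nu|}\,\hat p_\ba^2 .
\]
The moments $\hat p_\ba$ can be prescribed freely. Hence $\beta(\epsilon)^2\simeq\min_{\ba\ne0}\widetilde S(\ba)(1+\epsilon^2|\nu|)/|\nu|$, which is \eqref{eq:beta}.
\end{proof}

Since $|\nu|\ge1$ for $\ba\ne0$, the proof also shows that for $\epsilon=1$ the norm $\|p\|_\epsilon$ is equivalent to the $L^2$ norm modulo constants. So $\beta(1)$ is, up to constants, the classical Stokes inf-sup constant.

\begin{remark}
Theorems \ref{thm:symbol}--\ref{thm:infsup} hold with the same constants on any box $\prod_k(0,R_k)$ and for any $\epsilon>0$. One rescales each grid to $(0,1)$, measures $h_{\min}$ there, and divides the frequencies of the $k$th grid by $R_k^2$. Multiplying $\psi_\alpha$ by $R_k^{1/2}$ and $w_\alpha$ by $R_k^{-1/2}$ preserves \eqref{eq:riesz} and the relation $w_\alpha=\delta\psi_\alpha$.
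\end{remark}

\section{Examples}\label{sec:examples}

We now evaluate the stability formula and the operation count for particular grids on the unit cube.

\subsection{Stability}

Define
\[
\gamma=\max\Big\{1,\ \max_{\text{jump nodes}}\min\Big\{\frac ba,\frac{\epsilon^2}{a^2}\Big\}\Big\},
\]
where the inner maximum runs over all directions, and $\gamma=1$ if there is no jump node.

\begin{proposition}\label{prop:gamma}
For every tensor-product grid and every $\epsilon\in(0,1]$, we have
\[
\beta(1)\lesssim\beta(\epsilon)\lesssim1,\qquad\beta(\epsilon)^2\gtrsim1/\gamma .
\]
If the same grid is used in all directions, then $\beta(\epsilon)^2\simeq1/\gamma$.
\end{proposition}

\begin{proof}
Since $\kappa_l\ge\nu_l$, the second factor of each term in \eqref{eq:beta} is at most one and is nonincreasing in $\epsilon$. This gives the first two bounds.

In all three cases of Definition \ref{def:freq} we have $1+\epsilon^2\kappa_\alpha\le2\gamma(1+\epsilon^2\nu_\alpha)$. Summing over the directions shows that the second factor is at least $1/(2d\gamma)$. The weights $\nu_k/|\nu|$ sum to one, so $\beta(\epsilon)^2\gtrsim1/\gamma$.

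For the last claim assume $\gamma>1$. Let $\alpha_1=\alpha_2$ be the index of a jump node that attains $\gamma$, and let the other indices be zero. The sum in \eqref{eq:beta} is then at most
\[
\frac{1+2\epsilon^2/(ab)}{\epsilon^2/a^2}=\frac{a^2}{\epsilon^2}+\frac{2a}b\le\frac3\gamma .\qedhere
\]
\end{proof}

{\bf Stretched grids:} If the widths of neighboring cells differ by at most a factor $q$, then $b/a\le1+q$ at every jump node. So $\beta(\epsilon)\gtrsim(1+q)^{-1/2}$, whatever the aspect ratios. Abrupt changes of width at distance at least $\epsilon$ from the walls do not increase $\gamma$.

{\bf Shishkin grids:} Let $n$ be divisible by $4$ and put $a=\min\{1/4,\sigma\epsilon\ln n\}$ with $\sigma\ge1$. In every direction use $n/4$ equal cells in each of $(0,a)$ and $(1-a,1)$, and $n/2$ equal cells in between. Only $a$ and $1-a$ can be jump nodes, and if they are, then $a=\sigma\epsilon\ln n\ge\epsilon$. Hence $\gamma=1$, and the scheme is stable uniformly in $\epsilon$ and $n$. If the same grid is used for the Stokes problem, then $\beta(1)^2\simeq\min\{1,na\}$, which can be arbitrarily small. The responsible mode sits in a corner, as for the finite elements of \cite{AC}.

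{\bf Instability along one wall:} Let $d=2$ and $\epsilon=1$. Suppose that the first grid has exactly one jump node, with frequencies $\nu=1/(ab)$ and $\kappa=1/a^2$. Suppose that the second grid is uniform with $2^J$ cells, where $4^J\ge\sqrt{\nu\kappa}$. All levels $1,\dots,J$ occur on it. The sum in \eqref{eq:beta} is of order one unless the jump node is paired with a node of some level $j$. In that case it is comparable to
\[
\frac\nu{\nu+4^j}+\frac{4^j}{4^j+\kappa}.
\]
This is at least $\frac12\sqrt{\nu/\kappa}$, and it is of that order when $4^j\simeq\sqrt{\nu\kappa}$. Thus $\beta(1)\simeq(a/b)^{1/4}$. An abruptly refined layer in one direction is therefore enough to destroy uniform stability. Theorem \ref{thm:conv} still applies on such grids.

\subsection{Cost}

\begin{proposition}\label{prop:linear}
If a one-dimensional grid consists of $q$ uniform pieces, then $\eta\lesssim q$. In particular, a step of \eqref{eq:BSR} costs $O(N)$ operations on uniform and Shishkin grids, independently of $\epsilon$.
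\end{proposition}

\begin{proof}
Consider a piece with $n'$ cells of width $h$. Its interior free nodes always have $t\ge h^2$. So their levels are at most the largest integer $j^*$ with $2^{j^*}<2/h$. Before stage $j$, the two neighbors of a node of $X_j$ are at least $2^{1-j}$ apart, because $t\ge4^{-j}$. Hence at most $2+n'h2^j$ interior nodes of the piece have level at most $j$.

Set aside the endpoints of the pieces and the two interior free nodes of lowest level in each piece. These are $O(q)$ nodes. Each piece then has at most $2^{1-i}n$ nodes of level $j^*-i$. Since $s\log_2(m/s)\lesssim\sqrt{ms}$ and the square root is subadditive,
\[
n\eta\lesssim\sqrt m\sum_j\sqrt{m_j}\lesssim\sqrt m\,\Big(q+q\sum_{i\ge0}\sqrt{2^{1-i}n}\Big)\lesssim qn .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that the no-slip MAC discretization of the constant-coefficient Stokes--Darcy Brinkman equations has an explicit symbol on every tensor-product grid of a box, valid up to constants that depend only on the dimension. The symbol gives a Braess--Sarazin iteration with exact Schur complement solves, nearly linear cost, and a convergence rate independent of the grid and of $\epsilon$. It also gives the inf-sup constant up to such constants. On the unit cube with $\epsilon\le1$, the only source of instability is abrupt coarsening at a distance from a wall that is small compared with $\epsilon$.

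The results are theoretical, and we have not optimized the constants or run numerical experiments. The operation counts assume exact arithmetic. The Gram matrix in Theorem \ref{thm:fast} is badly conditioned, so a floating-point implementation needs a separate stability analysis. We make no claim about the Vanka-smoothed cycle of \cite{He} itself on these grids. Variable permeability and domains other than boxes are not covered, and we do not know whether the cost can be reduced to $O(N)$ on every grid.

\end{document}
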